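# Primal Attainment by Iterated Sequences in Convex Infinite Optimization Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffin obtained primal attainment without a duality gap by replacing feasible points with asymptotically feasible sequences. We determine when this can be done for arbitrarily many constraints, with no constraint qualification and no recession condition. Consider all feasible programs with real-valued continuous convex data on a closed convex subset $C$ of a Banach space. Their Lagrangian dual values are all attained by $r$ successive passages to the limit if and only if $C$ lies in the sum of a weakly compact set and a subspace of dimension at most $r$. In a separable space, they are all attained by countably iterated limits if and only if no sequence in $C$, bounded or not, satisfies a lower $\ell_1$-estimate. In that case ordinary sequences suffice for fewer than $\mathfrak b$ constraints, where $\mathfrak b$ is the bounding number. This bound is sharp already in the plane.

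*Keywords:* Convex infinite programming, minsup duality, feasible sequences, recession directions, Rosenthal's dichotomy

*Mathematics Subject Classification:* 90C25, 90C34, 49N15, 46B20, 03E17

## 1. Introduction

We study the problem

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad f_t(x)\le 0,\ t\in T,\quad x\in C,$$

where $C$ is a convex subset of a real Banach space $X$, $T$ is any set, and $f,f_t:C\to\mathbb R$ are convex. **All programs are assumed feasible.** The Lagrangian dual is

$$(D)\qquad \text{Maximize } \inf_{x\in C}\Big(f(x)+\sum_{t\in T}\lambda_tf_t(x)\Big)\quad\text{subject to}\quad\lambda\in\mathbb R_+^{(T)},$$

where $\mathbb R_+^{(T)}$ is the cone of non-negative families with finite support. We say that $(P)$ has *continuous data* if $C$ is closed and $f,f_t$ are real-valued continuous convex functions on $X$. It is *linear* if these functions are, in addition, affine.

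Goberna, López and Volle [15] asked when $\sup(D)$ is attained on the primal side. They proved $\min(P)=\sup(D)$ when some Lagrangian is weakly inf-locally compact and the common recession directions of the data form a linear subspace. Related results appear in [9] and [12]. Without the recession condition the conclusion fails even in $\mathbb R^2$, and one of the two problems has to be enlarged. For recent enlargements of the dual and of the primal, see [17] and [8], respectively.

As recalled in [15], the classical enlargement is due to Duffin [11]. It admits sequences $(x_j)$ in $C$ such that $\limsup_jf_t(x_j)\le0$ for every $t$. If $T$ is countable, one such sequence satisfies $f(x_j)\to\sup(D)$. For uncountable $T$ the same argument only gives a net, which restates the definition of the dual value. The question is whether countably many points can serve all the constraints at once.

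The answer involves *iterated sequences*, defined in Section 2. For instance, a 2-fold sequence $(x_{jk})$ in $C$ *attains* $\sup(D)$ if

$$\limsup_j\limsup_kf_t(x_{jk})\le0\quad(t\in T),\qquad\limsup_j\limsup_kf(x_{jk})=\sup(D).$$

A 0-fold sequence is a point, and a 1-fold sequence is one of Duffin's.

Call $(x_n)$ an *$\ell_1$-sequence* if, for some $\delta>0$,

$$\Big\|\sum a_nx_n\Big\|\ge\delta\sum|a_n|\quad\text{for all finitely supported }(a_n). \tag{1}$$

Boundedness is not required. Call a set *tame* if it contains no $\ell_1$-sequence. For a non-empty closed convex set $C$, and programs on $C$ with continuous data, we prove the following.

* Every dual value is attained by an $r$-fold sequence if and only if $C\subset W+L$, with $W$ weakly compact and $L$ a subspace of dimension at most $r$ (Theorem 5.4).
* If $X$ is separable, every dual value is attained by an iterated sequence if and only if $C$ is tame. The same condition characterizes attainment by ordinary sequences for linear programs (Theorem 5.5).
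* If $X$ is separable and $C$ is tame, ordinary sequences suffice for fewer than $\mathfrak b$ constraints. They fail for some program with $\mathfrak b$ constraints, unless $C\subset W+L$ with $\dim L\le1$ (Theorem 6.1).

In $\mathbb R^n$, $n$ limits suffice with no closedness or semicontinuity assumption (Theorem 3.7). When $C\subset W+L$ with $L$ finite dimensional and the data are continuous, we also obtain a formula for $\sup(D)$ and an exact criterion for ordinary minsup duality (Corollary 3.6).

Several ingredients have antecedents. Asymptotic solutions of linear systems in $\mathbb R^n$ go back to Jeroslow and Kortanek [18] and Blair [5]; see also [4]. Repeated projection along recession directions was used by Abrams [1] for ordinary convex programs. Related finite dimensional constructions occur in conic programming [20] and in the theory of astral space [10]. For bounded $C$, the assertion on linear programs is essentially a reformulation of results of Odell and Rosenthal [21] and of Bourgain, Fremlin and Talagrand [7]. The averaging in Lemma 4.2 descends from Gillespie and Hurwitz [14] and Zalcwasser [23]; compare the repeated averages of [3]. The point of that lemma is that a single averaging scheme serves all convex sets simultaneously. We know of no earlier version of the three characterizations for convex programs.

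Section 2 contains preliminaries. Sections 3 and 4 prove attainment with finitely many and with countably iterated limits, respectively. Section 5 proves the converses, and Section 6 returns to ordinary sequences.

## 2. Notation and preliminary results

We write $\operatorname{co}A$ and $\operatorname{cl}A$ for the convex hull and the norm closure of $A$, and $A_\infty$ for the recession cone of a closed convex set. Also, $u^+=\max(u,0)$.

The *iterated sequences* in a set $S$ form the smallest class that contains the points of $S$ and contains $\xi=(\xi_j)_{j\in\mathbb N}$ whenever it contains every $\xi_j$. Thus $\xi$ is a countable tree without infinite branches whose terminal nodes carry points of $S$, called its *terms*. A point is a *0-fold sequence*, and a sequence of $r$-fold sequences is an *$(r+1)$-fold sequence*. So an $r$-fold sequence is a family indexed by $\mathbb N^r$. By repetition it can also be regarded as $(r+1)$-fold.

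A property holds *eventually* along a point if it holds at that point. It holds eventually along $(\xi_j)$ if it holds eventually along $\xi_j$ for all large $j$. This defines a proper filter on $S$. For an extended real-valued function $g$, put

$$g(\xi):=\inf\{\beta\in\mathbb R: g\le\beta\text{ eventually along }\xi\}.$$

Then $g((\xi_j))=\limsup_jg(\xi_j)$.

One may *substitute* an iterated sequence $\eta(s)$ for each term $s$ of $\xi$. By induction on $\xi$, a property holds eventually along the result exactly when, for eventually all $s$, it holds eventually along $\eta(s)$.

An iterated sequence $\xi$ in $C$ is *feasible* if $f_t(\xi)\le0$ for all $t$. It *attains* $\sup(D)$ if, moreover, $f(\xi)=\sup(D)$. The value $-\infty$ is allowed.

For finite $H\subset T$, $\varepsilon>0$ and $\beta\in\mathbb R$, let

$$K(H,\varepsilon,\beta):=\{x\in C: f(x)\le\beta,\ f_t(x)\le\varepsilon\ (t\in H)\}.$$

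The next lemma is a standard limiting formula; compare [16].

**Lemma 2.1.** *If $\beta>\sup(D)$, all the sets $K(H,\varepsilon,\beta)$ are non-empty. If they are all non-empty, then $\beta\ge\sup(D)$.*

**Proof.** If $K(H,\varepsilon,\beta)=\emptyset$, the theorem of the alternative [13] gives non-negative $\mu,\mu_t$, not all zero, with $\mu(f-\beta)+\sum_H\mu_t(f_t-\varepsilon)\ge0$ on $C$. Evaluation at a feasible point shows that $\mu>0$. Hence $\sup(D)\ge\beta$.

For the second assertion, the dual objective at $\lambda$ is at most $\beta+\varepsilon\sum\lambda_t$ for every $\varepsilon>0$. □

The convex sets $K(H,\varepsilon,\beta)$ with $\beta>\sup(D)$ therefore form a filter base, denoted by $\mathcal K$. Every feasible $\xi$ satisfies

$$f(\xi)\ge\sup(D), \tag{2}$$

and $\xi$ attains $\sup(D)$ if and only if it is eventually in each member of $\mathcal K$.

Subsets of tame sets are tame, and so are their images under bounded linear maps.

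**Lemma 2.2.** *If $W$ is weakly compact and $L$ is a finite dimensional subspace, then $W+L$ is tame.*

**Proof.** Suppose that $x_n=w_n+e_n$, with $w_n\in W$ and $e_n\in L$, satisfies (1). In each successive block of $\dim L+1$ indices, choose coefficients with $\sum|a_n|=1$ and $\sum a_ne_n=0$. This produces an $\ell_1$-sequence in the closed absolutely convex hull of $W$, which is weakly compact. But an $\ell_1$-sequence has no weakly convergent subsequence. □

## 3. Attainment by finitely many limits

We first show that unbounded tame convex sets have recession directions.

**Lemma 3.1.** *If $(x_n)$ lies in a tame set and $\|x_n\|\to\infty$, then $e_n:=x_n/\|x_n\|$ has a norm convergent subsequence.*

**Proof.** We may assume that $\|x_n\|\ge2^n$. Let $\pi$ be a bounded linear map from $X$ to a Banach space. The set $\{\pi e_n\}$ contains no basic sequence bounded away from zero. Otherwise its coefficient functionals would be bounded by some $M$, and on the corresponding indices

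$$M\Big\|\sum a_n\pi x_n\Big\|\ge\max_n2^n|a_n|\ge\sum|a_n|,$$

contrary to tameness.

We use the Kadec–Pełczyński criterion [2, Theorem 1.5.6]: a bounded set, bounded away from zero, contains no basic sequence if and only if its weak closure is weakly compact and omits zero. With $\pi$ the identity, it gives a subsequence of $(e_n)$ converging weakly to some $e$. With $\pi:X\to X/\mathbb Re$, it shows that $\operatorname{dist}(e_n,\mathbb Re)\to0$ along this subsequence. The conclusion follows. □

**Lemma 3.2.** *Let $\mathcal F$ be a filter base of unbounded convex subsets of a tame set. Then some $d\ne0$ belongs to $(\operatorname{cl}K)_\infty$ for every $K\in\mathcal F$.*

**Proof.** Let $A(K)$ be the set of norm limits of sequences $x_n/\|x_n\|$ with $x_n\in K$ and $\|x_n\|\to\infty$. It consists of unit vectors of $(\operatorname{cl}K)_\infty$, and it is non-empty by Lemma 3.1.

It is also compact. Given $d_n\in A(K)$, choose $x_n\in K$ with $\|x_n\|\ge n$ and $\big\|x_n/\|x_n\|-d_n\big\|\le1/n$, and apply Lemma 3.1. The sets $A(K)$ have the finite intersection property, so they have a common point. □

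Until Theorem 3.7 the data are continuous, and $\mathcal G:=\{f\}\cup\{f_t:t\in T\}$. For a closed subspace $N$ and $g\in\mathcal G$, put

$$C^N:=\operatorname{cl}(C+N),\qquad g^N(x):=\inf_{e\in N}g(x+e).$$

The function $g^N$ is convex and upper semicontinuous. Hence it is either real-valued and continuous, or identically $-\infty$. The *reduced program* is

$$(P^N)\qquad\text{Minimize }f^N(x)\quad\text{subject to}\quad f_t^N(x)\le0,\ t\in T,\quad x\in C^N.$$

Let $R(N)$ be the cone of those $d\in(C^N)_\infty$ along which every $g^N$, $g\in\mathcal G$, is non-increasing. It contains $N$. The cone $R(\{0\})$ is the one required to be linear in [15].

Call $N$ *admissible* if for each $x\in C^N$ there is an iterated sequence $\xi$ in $C$ such that

$$g(\xi)\le g^N(x)\quad\text{for all }g\in\mathcal G. \tag{3}$$

Call it *$r$-admissible* if $\xi$ can always be taken $r$-fold. Since $C$ is closed, $\{0\}$ is 0-admissible.

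**Lemma 3.3.** *(a) If $N$ is admissible ($r$-admissible) and $d\in R(N)$, then $N':=N+\mathbb Rd$ is admissible ($(r+1)$-admissible).*

*(b) If $N_1\subset N_2\subset\cdots$ are admissible, so is $N:=\operatorname{cl}\bigcup_jN_j$.*

**Proof.** (a) Let $x\in C^{N'}$. The function $s\mapsto\operatorname{dist}(x+sd,C^N)$ is non-increasing and has infimum zero. So there are $e_j\to0$ with $x_j:=x+jd+e_j\in C^N$. For $j\ge s$ we have $g^N(x_j)\le g^N(x+sd+e_j)$. Therefore

$$\limsup_jg^N(x_j)\le\inf_sg^N(x+sd)=g^{N'}(x).$$

Take $\xi=(\xi_j)$, where $\xi_j$ satisfies (3) for $N$ and $x_j$.

(b) Given $x\in C^N$, choose $x_j\in C+N_j$ with $x_j\to x$. For each $i$,

$$\limsup_jg^{N_j}(x_j)\le\limsup_jg^{N_i}(x_j)\le g^{N_i}(x).$$

Continuity of $g$ gives $\inf_ig^{N_i}(x)=g^N(x)$. Conclude as in (a). □

The *reduction* of $(P)$ starts from $N=\{0\}$. While $R(N)\ne N$, it adjoins any $d\in R(N)\setminus N$. At limit stages it takes the closure of the union.

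**Proposition 3.4.** *(a) If $X$ is separable, the reduction stops at an admissible subspace.*

*(b) If $C\subset W+L$, with $W$ weakly compact and $\dim L\le r$, it stops after at most $r$ steps at an $r$-admissible subspace.*

*(c) If $C$ is tame, $R(N)=N$, and $\pi:X\to X/N$ is the quotient map, then $\pi(K_0)$ is bounded for some $K_0\in\mathcal K$.*

**Proof.** A separable Banach space has no strictly increasing $\omega_1$-chain of closed subspaces. So Lemma 3.3 gives (a).

In (b), $N\subset L$ implies $C^N\subset W+L$, and hence $R(N)\subset L$. The reduction stays inside $L$, and Lemma 3.3(a) applies.

For (c), suppose that every $\pi(K)$ is unbounded. Lemma 3.2, applied in $X/N$, gives $d\notin N$ that belongs to $(\operatorname{cl}(K+N))_\infty$ for all $K\in\mathcal K$. In particular $d\in(C^N)_\infty$. Each $g\in\mathcal G$ is bounded above on some $K$. Then $g^N$ is bounded above on $\operatorname{cl}(K+N)$, which contains a ray of direction $d$, so $g^N$ is non-increasing along $d$. Thus $d\in R(N)\setminus N$, a contradiction. □

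**Theorem 3.5.** *Assume that the data are continuous and that $C\subset W+L$, with $W$ weakly compact and $\dim L\le r$. Then an $r$-fold sequence attains $\sup(D)$.*

**Proof.** Take $N$, $\pi$ and $K_0$ from Lemma 2.2 and Proposition 3.4. Bounded subsets of $\pi(W)+\pi(L)$ are relatively weakly compact. Hence the closed convex sets $\operatorname{cl}\pi(K)$, $K\in\mathcal K$, have a common point $\pi(x)$.

Then $x\in C^N$, and $g^N(x)\le\sup_Kg$ for all $g\in\mathcal G$ and $K\in\mathcal K$. It follows that

$$f^N(x)\le\sup(D),\qquad f_t^N(x)\le0\quad(t\in T). \tag{4}$$

Now apply (3) and (2). □

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, let $N$ be any outcome of the reduction. Then*

$$\sup(D)=\min(P^N)\in[-\infty,+\infty[.$$

*Consequently, $\min(P)=\sup(D)$ if and only if some optimal solution $x$ of $(P^N)$ is feasible for $(P)$ and satisfies $f(x)=f^N(x)$.*

**Proof.** By (3) and (2), every feasible point of $(P^N)$ has value at least $\sup(D)$. Equality is reached by (4). The criterion follows because $C\subset C^N$ and $g^N\le g$. □

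If $R(\{0\})$ is linear, the reduction changes none of the data. We then recover, for these programs, the duality assertion of [15, Theorem 4.7].

In finite dimension the topological assumptions can be removed.

**Theorem 3.7.** *Let $C\subset\mathbb R^n$ be any convex set, and let $f,f_t:C\to\mathbb R$ be any convex functions for which $(P)$ is feasible. Then an $n$-fold sequence attains $\sup(D)$.*

**Proof.** Consider first a filter base of non-empty open convex cones in a space of dimension $k$. We claim that there is a basis $d_1,\dots,d_k$ such that each member $U$ contains $\sum s_id_i$ for all large real $s_k$, then all large $s_{k-1}$, and so on down to $s_1$.

The case $k=0$ is trivial. If $k\ge1$, the closures of the cones share a unit vector $d_1$, and $U+\mathbb R_+d_1\subset U$. Apply the induction hypothesis in the quotient by $\mathbb Rd_1$. Whenever $\sum_{i\ge2}s_id_i\in U+\mathbb Rd_1$, the full sum lies in $U$ for large $s_1$. This proves the claim. By homogeneity we may fix $s_k=1$.

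Choose $K_0\in\mathcal K$ whose affine hull has the least dimension $m$. All members $K\subset K_0$ have this same affine hull, which we identify with $\{u_{m+1}=1\}\subset\mathbb R^{m+1}$. Apply the claim to the open cones generated by their relative interiors.

Divide $d_{m+1}+\sum_{i\le m}s_id_i$, $s_i\in\mathbb N$, by its last coordinate. Replace terms that are undefined or outside $C$ by a fixed point of $C$. The resulting $m$-fold sequence is eventually in every $K\in\mathcal K$. □

**Remark 3.8.** For extended real-valued data, replace $C$ by $C\cap\operatorname{dom}f\cap\bigcap_t\operatorname{dom}f_t$. Then $(D)$ becomes the dual $(D_0)$ of [15, Section 5]. So Theorem 3.7 applies to $(D_0)$ for every feasible convex semi-infinite program.

## 4. Attainment without compactness

In the next two lemmas $Y$ is a separable Banach space. Its dual unit ball $B$ is compact and metrizable in the weak\* topology. We regard elements of $Y^{**}$ as functions on $B$.

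**Lemma 4.1.** *Let $A\subset Y$ be tame. Every element of the closure of $A$ in $[-\infty,+\infty]^B$ is the pointwise limit of a sequence in $A$.*

**Proof.** Consider the continuous functions $u_y=\arctan y$ on $B$, for $y\in A$. Suppose that some sequence of them has no pointwise convergent subsequence. Rosenthal's combinatorial dichotomy [22] then gives a subsequence $(y_n)$ and reals $\alpha<\beta$ with the following property. For all disjoint finite sets $I,J$, some $b\in B$ satisfies $b(y_n)<\alpha$ on $I$ and $b(y_n)>\beta$ on $J$.

Given $(a_n)$, apply this to its sign pattern and to the opposite pattern. We obtain $2\|\sum a_ny_n\|\ge(\beta-\alpha)\sum|a_n|$, a contradiction.

Hence $\{u_y:y\in A\}$ is relatively sequentially compact among the functions of the first Baire class. By [7, Theorem 3F], such a set is relatively compact in that class, and each point of its closure is the limit of a sequence from it. □

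The following is a simultaneous version of Mazur's lemma.

**Lemma 4.2.** *Let $(y_k)\subset Y$ converge weak\* to $z\in Y^{**}$. There is an iterated sequence $\eta$ in $\operatorname{co}\{y_k\}$ along which $\operatorname{dist}(\cdot,A)$ tends to zero for every convex set $A\subset Y$ whose weak\* closure contains $z$.*

**Proof.** Put $M=\sup\|y_k\|$ and $Y_m=\operatorname{co}\{y_k:k\ge m\}$. Let $\Sigma$ be the set of lower semicontinuous functions $\sigma:B\to\mathbb R\cup\{+\infty\}$ with $\sigma\ge z$. The support function $\sigma_A$ of any set $A$ as above belongs to $\Sigma$, and

$$\operatorname{dist}(y,A)=\max_B(y-\sigma_A). \tag{5}$$

Fix $\varepsilon>0$. Call an open set $U\subset B$ *good* if some iterated sequence $\eta$ in $Y_1$ has these two properties:

* it is eventually in each $Y_m$;
* for every $\sigma\in\Sigma$, compact $Q\subset U$ and $\varepsilon'>\varepsilon$, its terms $y$ eventually satisfy $y<\sigma+\varepsilon'$ on $Q$.

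The empty set is good, with $\eta=(y_k)$. If $U_1\subset U_2\subset\cdots$ are good, with witnesses $\eta_n$, then $(\eta_n)$ shows that their union is good.

We claim that every good $U\ne B$ is strictly contained in a good set. The closed sets

$$\{b\in B\setminus U:|b(y_k)-b(y_l)|\le\varepsilon\text{ for all }k,l\ge m\},\qquad m\in\mathbb N,$$

cover $B\setminus U$. By Baire's theorem there are $m$ and an open set $V\supsetneq U$ such that

$$y\le z+\varepsilon\ \text{ on }V\setminus U\quad\text{for all }y\in Y_m. \tag{6}$$

Let $\eta$ be a witness for $U$. By repeated substitution, form $\eta_n$ with terms $(v_1+\dots+v_n)/n$, where each $v_i$ runs along $\eta$. The variable $v_1$ is outermost and $v_n$ is innermost. By convexity, $\eta_n$ is eventually in every $Y_l$.

Fix $\sigma\in\Sigma$, a compact set $Q\subset V$, and $\varepsilon'>\varepsilon''>\varepsilon$. For $v\in Y_m$, the set

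$$Q(v):=\{b\in Q:v(b)-\sigma(b)\ge\varepsilon''\}$$

is compact, and by (6) it lies in $U$. Thus, for fixed $v_1,\dots,v_{i-1}\in Y_m$, eventually $v_i\in Y_m$ and $Q(v_i)$ misses $Q(v_1)\cup\dots\cup Q(v_{i-1})$.

So, eventually along $\eta_n$, each point of $Q$ belongs to at most one $Q(v_i)$. Since $v_i-\sigma\le v_i-z\le2M$, we get

$$\frac{v_1+\dots+v_n}{n}-\sigma\le\varepsilon''+\frac{2M}{n}\quad\text{on }Q.$$

The right-hand side is less than $\varepsilon'$ for large $n$. Hence $(\eta_n)$ is a witness for $V$, and the claim is proved.

The space $B$ has no strictly increasing $\omega_1$-chain of open sets. Transfinite recursion therefore shows that $B$ is good. Let $\eta^j$ be a witness for $B$ with $\varepsilon=1/j$. By (5), $(\eta^j)_j$ has the required property. □

**Theorem 4.3.** *Let $X$ be separable, let $C$ be tame, and assume that the data are continuous. Then an iterated sequence attains $\sup(D)$. If $(P)$ is linear, an ordinary sequence does.*

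**Proof.** Take $N$, $\pi$ and $K_0$ from Proposition 3.4, and put $Y=X/N$. By weak\* compactness, some $z\in Y^{**}$ lies in the weak\* closure of every $\pi(K)$, $K\in\mathcal K$. By Lemma 4.1, $z$ is the weak\* limit of a sequence in $\pi(K_0)$. Lemma 4.2 gives $\eta$ in $\pi(C)$ along which $\operatorname{dist}(\cdot,\pi(K))\to0$ for every $K\in\mathcal K$.

The data need not be uniformly continuous, so one more limit is needed. Fix $y_0\in\pi(C)$. Obtain $\eta_j$ from $\eta$ by replacing each term $y$ with $(1-1/j)y+y_0/j$.

Let $g\in\mathcal G$ satisfy $g\le\beta$ on $K\in\mathcal K$, and regard $g^N$ as a function on $Y$. There are $\rho>0$ and $\gamma\in\mathbb R$ such that $g^N\le\gamma$ on the ball of radius $\rho$ about $y_0$. Eventually along $\eta$ we can write $y=a+e$, with $a\in\pi(K)$ and $\|e\|<\rho/j$. Then

$$(1-1/j)y+y_0/j=(1-1/j)a+\big(y_0+(j-1)e\big)/j,$$

so $g^N(\eta_j)\le(1-1/j)\beta+\gamma/j$. Hence $\eta'=(\eta_j)$ satisfies $f^N(\eta')\le\sup(D)$ and $f_t^N(\eta')\le0$ for all $t$.

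Each term of $\eta'$ is $\pi(x)$ for some $x\in C$. Substitute for it an iterated sequence satisfying (3). By (2), the result attains $\sup(D)$.

Now let $(P)$ be linear, and let $B$ be the dual unit ball of $X$. The closures of the members of $\mathcal K$ in the compact space $[-\infty,+\infty]^B$ have a common point. By Lemma 4.1 it is the limit of a sequence $(x_j)\subset C$. Then $\lim_jg(x_j)\le\sup_Kg$ for every continuous affine $g$ and every $K\in\mathcal K$. So $(x_j)$ attains $\sup(D)$. □

**Remark 4.4.** In Theorems 3.5 and 4.3 it suffices to impose the hypothesis on

$$C'=\Big\{x\in C:f(x)+\sum\lambda_tf_t(x)\le\beta\Big\}$$

for one $\lambda\in\mathbb R_+^{(T)}$ and one $\beta>\inf(P)$. Indeed, $C'$ contains a feasible point and a member of $\mathcal K$. By Lemma 2.1, replacing $C$ with $C'$ preserves $\sup(D)$. For $r=0$ this corresponds to the inf-compactness hypothesis of [15, Theorem 3.3].

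**Remark 4.5.** Continuity cannot be replaced by lower semicontinuity of extended real-valued data. In $c_0$, minimize $-x_0$ on the tame set $\{x:\|x\|\le2,\ x_0\le1\}$. For $0<t<1$, let $f_t$ be the indicator function of the hyperplane $\sum_{n\ge1}t^n(x_n-x_0)=0$.

A vector $(1,\dots,1,0,\dots)$ with enough ones can be moved onto any $m$ of these hyperplanes by a small change of $x_1,\dots,x_m$. Hence $\sup(D)=-1$. But a non-zero vector lies on only countably many of the hyperplanes. So every feasible iterated sequence is eventually zero.

## 5. Necessary and sufficient conditions for attainment

Throughout this section $C$ is non-empty, closed and convex.

**Proposition 5.1.** *If $C$ is not tame, there is a linear program on $C$ with $\sup(D)=-1$ such that $f(\xi)\ge0$ for every feasible iterated sequence $\xi$.*

**Proof.** Let $(x_n)_{n\ge0}\subset C$ satisfy (1). Define

$$Q=\{\varphi\in X^*:\|\varphi\|\le1/\delta,\ \varphi(x_0)=0,\ \varphi(x_n)\in\{0,1\}\text{ for }n\ge1\},$$

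and let $A(\varphi)=\{n\ge1:\varphi(x_n)=1\}$. By the Hahn–Banach theorem, every subset of $\mathbb N$ has this form. Fix $\psi\in Q$ with $A(\psi)=\mathbb N$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Minimize $-\psi$ on $C$ subject to

$$\psi\le1,\qquad\varphi\le0\ \text{ if }A(\varphi)\notin\mathcal U,\qquad\psi\le\varphi\ \text{ if }A(\varphi)\in\mathcal U,$$

where $\varphi$ ranges over $Q$.

The point $x_0$ is feasible. Any finitely many constraints hold at some $x_n$ with $n\ge1$, so $\sup(D)\le-1$. The first constraint gives equality.

Suppose that $\xi$ is feasible and $f(\xi)<-2c<0$. For $\varphi\in Q$, we then have $\varphi>c$ eventually if and only if $A(\varphi)\in\mathcal U$.

Restrict $Q$ to the closed span of the $x_n$ and the terms of $\xi$. This span is separable, so we obtain a weak\* compact metrizable set. By induction on $\xi$, its subset on which $\varphi>c$ eventually is Borel. The image of this subset under the continuous map $A$ is $\mathcal U$. Thus $\mathcal U$ is analytic and has the Baire property in $\{0,1\}^{\mathbb N}$. No free ultrafilter has this property [19]. □

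Let $\Theta$ be the set of convex non-decreasing functions $\theta:\mathbb R\to\mathbb R_+$ with $\theta(0)=0$. Any function on $[1,\infty[$ that is bounded above on bounded sets is strictly majorized by a member of $\Theta$. Indeed, take $\theta(u)=\sum_{m\ge0}c_m(u-m)^+$ with large coefficients.

The next lemma says that $r$ limits cannot produce $r+1$ completely separated orders of growth.

**Lemma 5.2.** *There are no functions $a_0,\dots,a_r:\mathbb N^r\to\mathbb R$ such that, for every $c\in\mathbb R$ and $\theta\in\Theta$, eventually*

$$a_0\ge c\qquad\text{and}\qquad\theta(a_i)\le a_{i+1}+1\quad(0\le i<r). \tag{7}$$

**Proof.** The case $r=0$ is clear. Let $r\ge1$, and suppose that such functions exist. For each $s\in\mathbb N^{r-1}$, pass to a subsequence in the last index so that all the limits $a_i'(s)=\lim_ja_i(s,j)$ exist in $[-\infty,+\infty]$. This preserves (7).

Suppose that eventually $a'_{r-1}<+\infty$. Taking $\theta(u)=u^+$, we see that $a_0',\dots,a_{r-1}'$ are eventually finite. They inherit (7), contrary to the induction hypothesis.

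Otherwise, enumerate as $s_1,s_2,\dots$ the indices with $a'_{r-1}(s)=+\infty$, and put

$$\Lambda=\{(s_p,j):a_{r-1}(s_p,j)\ge p\}.$$

For each $p$, this set contains $(s_p,j)$ for all large $j$. So every eventual property holds somewhere on $\Lambda$. On $\Lambda$ the function $a_{r-1}$ is at least 1 and has finite sublevel sets. Hence some $\theta\in\Theta$ satisfies $\theta(a_{r-1})>a_r+1$ throughout $\Lambda$, contradicting (7). □

**Proposition 5.3.** *Suppose that $C$ is tame and lies in no set $W+L$ with $W$ weakly compact and $\dim L\le r$. Then some program on $C$ with continuous data has $\sup(D)=0$, and no $r$-fold sequence attains this value.*

**Proof.** Starting from $N=\{0\}$, adjoin directions $d\in(C^N)_\infty\setminus N$ one at a time. Either $r+1$ steps are possible, or the process stops with $\dim N\le r$. In the latter case, Lemma 3.2 shows that the image of $C$ in $X/N$ is bounded. Tameness is not used again, and we translate $C$ so that $0\in C$.

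*Case 1: $r+1$ steps are possible.* Label the directions $d_r,d_{r-1},\dots,d_0$ in the order chosen. Take $a_i\in X^*$ with $a_i(d_k)=\delta_{ik}$. Consider the program

$$\text{Minimize }e^{-a_0(x)}\quad\text{subject to}\quad\theta(a_i(x))-a_{i+1}(x)\le0\ \ (i<r,\ \theta\in\Theta),\quad x\in C. \tag{8}$$

The origin is feasible.

Let $N=\operatorname{span}\{d_r,\dots,d_{k+1}\}$. The reduced constraints with $i\ge k$ are identically $-\infty$. The remaining functions are unchanged and are non-increasing along $d_k$. Thus $d_k\in R(N)$.

By Lemma 3.3, $\operatorname{span}\{d_r,\dots,d_0\}$ is admissible. Its reduced objective is $0$ and its reduced constraints are $-\infty$. By (2), and because the objective is positive, $\sup(D)=0$. An $r$-fold sequence attaining this value would satisfy (7), which is impossible.

*Case 2: $\dim N\le r$, and $\pi(C)$ is bounded in $Y=X/N$.* The subspace $N$ is complemented, so the hypothesis implies that $\pi(C)$ is not relatively weakly compact. Choose $z\in Y^{**}\setminus Y$ in its weak\* closure, and put $M=2/\operatorname{dist}(z,Y)$.

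For every finite subset of $Y$, some element of $Y^*$ of norm at most $M$ vanishes on that subset and has value 1 at $z$. The usual alternating selection, followed by composition with $\pi$, gives $\varphi_n\in X^*$ and $x_k\in C$ with

$$\|\varphi_n\|\le M,\qquad\varphi_n(x_k)=0\ \ (k<n),\qquad|\varphi_n(x_k)-1|\le1/k\ \ (k\ge n).$$

For $\theta\in\Theta$, set

$$g_\theta(x)=\sup\{\varphi_n(x)-\varphi_p(x):1\le n\le p\le n+\theta(n+1)\}.$$

Consider the program

$$\text{Minimize }(1-\varphi_1(x))^+\quad\text{subject to}\quad\limsup_n\varphi_n(x)\le0,\quad g_\theta(x)\le0\ \ (\theta\in\Theta),\quad x\in C. \tag{9}$$

Its data are convex and Lipschitz, and the origin is feasible.

Given finitely many members of $\Theta$, let $\theta$ be their sum. Choose $q\le k_1<\dots<k_q$ with $k_{i+1}>k_i+\theta(k_i+1)$, and let $x$ be the average of the $x_{k_i}$. For each pair $n,p$ in the definition of $g_\theta$, at most one $k_i$ lies in $[n,p[$. Hence $g_\theta(x)\le4/q$. Also $\limsup_n\varphi_n(x)=0$, and the objective at $x$ is at most $1/q$. Lemma 2.1 now gives $\sup(D)=0$.

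Suppose that an $r$-fold sequence attains this value. Put $h=1/(r+3)$ and $c_i=1-(i+1)h$ for $0\le i\le r$. Eventually the integers

$$a_i(x)=\min\{n:\varphi_n(x)<c_i\}$$

are defined and satisfy $2\le a_0\le\dots\le a_r$. Set them equal to zero at the other terms.

Fix $\theta\in\Theta$. Eventually $g_\theta<h/2$ and $\varphi_1>1-h/2$. Taking $n=1$ in the definition of $g_\theta$ gives $a_0>\theta(2)$. Taking $n=a_i-1$ gives $\varphi_p>c_{i+1}$ for $n\le p\le n+\theta(a_i)$, so $a_{i+1}>\theta(a_i)$. This contradicts Lemma 5.2. □

We can now state the two characterizations.

**Theorem 5.4.** *Let $C$ be a non-empty closed convex subset of a Banach space, and let $r\ge0$ be an integer. The following statements are equivalent:*

*(i) For every feasible program on $C$ with continuous data, an $r$-fold sequence attains $\sup(D)$.*

*(ii) $C\subset W+L$ for some weakly compact set $W$ and some subspace $L$ with $\dim L\le r$.*

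**Proof.** Theorem 3.5 gives (ii) ⇒ (i). Propositions 5.1 and 5.3 give the converse. □

**Theorem 5.5.** *Let $C$ be a non-empty closed convex subset of a separable Banach space. The following statements are equivalent:*

*(i) $C$ contains no $\ell_1$-sequence.*

*(ii) For every feasible program on $C$ with continuous data, an iterated sequence attains $\sup(D)$.*

*(iii) For every feasible linear program on $C$, an ordinary sequence attains $\sup(D)$.*

*(iv) For every feasible linear program on $C$, the infimum of $f(\xi)$ over the feasible iterated sequences equals $\sup(D)$.*

**Proof.** By Theorem 4.3, (i) implies (ii) and (iii). Each of these implies (iv), by (2). Proposition 5.1 gives (iv) ⇒ (i). □

**Remark 5.6.** Taking $C=\mathbb R^n$ shows that the number of limits in Theorem 3.7 is optimal. On the unit ball of $c_0$, iterated sequences always suffice for continuous data, but no finite number of limits attains the dual value of (9). On the unit ball of $\ell_1$, iterated sequences can fail even for linear programs.

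The linear programs in [15] are posed on cones. In that setting the result takes a simple form.

**Corollary 5.7.** *Let $C$ be a non-empty closed convex cone in a Banach space. Ordinary sequences attain the dual values of all feasible linear programs on $C$ if and only if $C$ is finite dimensional.*

**Proof.** If $C$ is finite dimensional, apply Theorem 4.3 in its span.

Otherwise, take linearly independent unit vectors $c_n\in C$ and put $e=\sum2^{-n}c_n$. The image of $C$ in $X/\mathbb Re$ contains the images of $\pm c_n$, and hence an infinite dimensional subspace. By Lemma 3.1 this image is not tame. So $C$ is not tame, and Proposition 5.1 applies. □

In particular, local compactness of the cone, assumed in [15, Corollary 4.15], does not ensure attainment even in Duffin's sense once the recession condition is dropped.

## 6. Ordinary sequences and the number of constraints

We recall two uncountable cardinals, with $\mathfrak p\le\mathfrak b\le2^{\aleph_0}$; see [6].

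* $\mathfrak b$ is the least size of a family in $\mathbb N^{\mathbb N}$ whose members are not all eventually dominated by a single function.
* $\mathfrak p$ is the least size of a family of subsets of $\mathbb N$ whose finite intersections are infinite and which has no *pseudo-intersection*, that is, no infinite set contained in each member up to finitely many points.

**Theorem 6.1.** *Let $C$ be a non-empty tame closed convex subset of a separable Banach space.*

*(a) For every feasible program on $C$ with continuous data and $|T|<\mathfrak b$, an ordinary sequence attains $\sup(D)$.*

*(b) This conclusion fails for some such program with $|T|=\mathfrak b$, unless $C\subset W+L$ with $W$ weakly compact and $\dim L\le1$.*

**Proof.** (a) By Theorem 4.3, some iterated sequence $\xi$ attains $\sup(D)$. We may assume that it is not a point. Choose a base $\mathcal K_0\subset\mathcal K$ of size less than $\mathfrak b$, using rational $\varepsilon$ and $\beta$.

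Let $K\in\mathcal K_0$, and let $s$ be a non-terminal node of $\xi$. If the iterated sequence rooted at $s$ is eventually in $K$, choose $h_K(s)$ such that the same holds at its $j$-th successor for every $j\ge h_K(s)$. Otherwise put $h_K(s)=1$. There are countably many nodes, so some function $h$ majorizes each $h_K$ outside a finite set.

Start at the $j$-th successor of the root, and always move from $s$ to its $h(s)$-th successor. This path ends at a term $x_j$. For each $K$, the path avoids the exceptional nodes when $j$ is large. If also $j\ge h_K(\text{root})$, then $x_j\in K$. Thus $(x_j)$ attains $\sup(D)$.

(b) Choose $\Theta_0\subset\Theta$ of size $\mathfrak b$ whose restrictions to $\mathbb N$ have no common eventual bound. Include in it all the functions $mu^+$, $m\in\mathbb N$. In Proposition 5.3 with $r=1$, use only $\theta\in\Theta_0$ in (8) or (9). The dual value remains zero.

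As in that proof, an attaining sequence would give real sequences with $a_0(j)\to\infty$ and, for each $\theta\in\Theta_0$, $\theta(a_0(j))\le a_1(j)+1$ for large $j$. Choose $j_n\ge n$ with $a_0(j_n)\ge n$. Then $n\mapsto a_1(j_n)+1$ eventually dominates every member of $\Theta_0$, a contradiction. □

**Corollary 6.2.** *Let $X$ be a separable Banach space of dimension at least two. Among feasible programs on $C=X$ with continuous data, the least number of constraints for which ordinary sequences can fail to attain $\sup(D)$ is $\mathfrak b$ if $\dim X<\infty$, and $\mathfrak p$ otherwise.*

**Proof.** The finite dimensional case is Theorem 6.1. Let $X$ be infinite dimensional, with a countable dense subset $S$.

Each $K\in\mathcal K$ has non-empty interior. If $|T|<\mathfrak p$, the subsets $(K\cap S)\times\mathbb N$ of $S\times\mathbb N$ therefore have a pseudo-intersection. Enumerating it and taking first coordinates gives an attaining sequence.

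Conversely, let $\mathcal A$ be a family of size $\mathfrak p$ as in the definition, enlarged by the cofinite sets. Choose a biorthogonal system $(x_n,\varphi_n)$ with $\|\varphi_n\|\le4^{-n}$. Consider the program

$$\text{Minimize }\Big(1-\sum_n\varphi_n(x)\Big)^+\quad\text{subject to}\quad\sum_{n\notin A}2^n|\varphi_n(x)|\le0,\ A\in\mathcal A.$$

The origin is feasible. Any finitely many constraints hold at some $x_n$, so $\sup(D)=0$.

Suppose that $(y_j)$ attains this value. For large $j$ there is $n_j$ with $2^{n_j}|\varphi_{n_j}(y_j)|>1/2$. Feasibility forces $n_j\in A$ eventually, for each $A\in\mathcal A$. Then $\{n_j\}$ is a pseudo-intersection of $\mathcal A$, a contradiction. □

**Remark 6.3.** The continuum hypothesis gives $\mathfrak b=\aleph_1$. Martin's axiom with $2^{\aleph_0}>\aleph_1$ gives $\mathfrak b>\aleph_1$ [6]. Consider the assertion that ordinary sequences attain the dual value of every feasible program on $\mathbb R^2$ with real-valued convex data and $\aleph_1$ constraints. By Corollary 6.2 it is independent of ZFC, provided ZFC is consistent.

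## References

[1] R. A. Abrams: Projections of convex programs with unattained infima, SIAM J. Control 13 (1975) 706–718.

[2] F. Albiac, N. J. Kalton: Topics in Banach Space Theory, Springer, New York (2006).

[3] S. A. Argyros, S. Mercourakis, A. Tsarpalias: Convex unconditionality and summability of weakly null sequences, Israel J. Math. 107 (1998) 157–193.

[4] A. Basu, K. Martin, C. T. Ryan: Projection: a unified approach to semi-infinite linear programs and duality in convex programming, Math. Oper. Res. 40 (2015) 146–170.

[5] C. E. Blair: A note on infinite systems of linear inequalities in $\mathbb R^n$, J. Math. Anal. Appl. 48 (1974) 150–154.

[6] A. Blass: Combinatorial cardinal characteristics of the continuum, in: Handbook of Set Theory, Springer, Dordrecht (2010) 395–489.

[7] J. Bourgain, D. H. Fremlin, M. Talagrand: Pointwise compact sets of Baire-measurable functions, Amer. J. Math. 100 (1978) 845–886.

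[8] R. Correa, A. Hantoute, M. A. López: Relaxation in infinite convex programming under Slater-type regularity conditions, arXiv:2602.05457 (2026).

[9] N. Dinh, M. A. Goberna, M. A. López, M. Volle: Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality, arXiv:2106.09299 (2021).

[10] M. Dudík, R. E. Schapire, M. Telgarsky: Convex analysis at infinity: an introduction to astral space, arXiv:2205.03260 (2022).

[11] R. J. Duffin: Infinite programs, Ann. Math. Stud. 38 (1956) 157–170.

[12] E. Ernst, M. Volle: Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem, J. Optim. Theory Appl. 158 (2013) 668–686.

[13] K. Fan, I. Glicksberg, A. J. Hoffman: Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957) 617–622.

[14] D. C. Gillespie, W. A. Hurwitz: On sequences of continuous functions having continuous limits, Trans. Amer. Math. Soc. 32 (1930) 527–543.

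[15] M. A. Goberna, M. A. López, M. Volle: Primal attainment in convex infinite optimization duality, J. Convex Analysis 21 (2014) 1043–1064.

[16] M. A. Goberna, M. Volle: Duality for convex infinite optimization on linear spaces, Optim. Lett. 16 (2022); arXiv:2106.14573.

[17] A. Hantoute, A. Y. Kruger, M. A. López: Strong duality in infinite convex optimization, arXiv:2507.04217 (2025).

[18] R. G. Jeroslow, K. O. Kortanek: On semi-infinite systems of linear inequalities, Israel J. Math. 10 (1971) 252–258.

[19] A. S. Kechris: Classical Descriptive Set Theory, Springer, New York (1995).

[20] M. Liu, G. Pataki: Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, Math. Program. 167 (2018) 435–480.

[21] E. Odell, H. P. Rosenthal: A double-dual characterization of separable Banach spaces containing $\ell^1$, Israel J. Math. 20 (1975) 375–384.

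[22] H. P. Rosenthal: A characterization of Banach spaces containing $\ell^1$, Proc. Natl. Acad. Sci. USA 71 (1974) 2411–2413.

[23] Z. Zalcwasser: Sur une propriété du champ des fonctions continues, Studia Math. 2 (1930) 63–67.
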